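# Lagrangian-DNN Hierarchies: Towers of Exponentials in the Relaxation Order and the Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchy of Lagrangian doubly nonnegative (DNN) relaxations suggested by Arima, Kim, Kojima and Toh for polynomial optimization over the nonnegative orthant. We assume that the equality constraints have a compact real solution set. For each $r\ge1$, we construct quadratic constraints in $2r+4$ variables on which the dense hierarchy converges for every objective, while its error for one quadratic objective is $\Omega(1/\log^{\circ r}\min\{\omega,\lambda\})$. Here $\omega$ is the relaxation order, $\lambda$ the Lagrangian multiplier, and $\log^{\circ r}$ the $r$-fold iterated logarithm. Conversely, if the dense hierarchy in $n$ variables converges for every objective, its error is $O(1/\log^{\circ(4n+6)}\min\{\omega,\lambda\})$. The worst-case number of logarithms is therefore $\Theta(n)$. For the sparse hierarchy, with the running intersection property and compactness in each block, convergence can be slower than any prescribed computable rate, and whether it holds is undecidable.

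**Keywords.** Polynomial optimization problem, Lagrangian-DNN relaxation, convergence rate, degree lower bound, Hardy field.

**AMS Classification.** 90C22, 90C23, 14P10, 03C64.

## 1 Introduction

Arima, Kim, Kojima and Toh [1] introduced a hierarchy of sparse Lagrangian-SDP relaxations for equality constrained polynomial optimization problems (POPs). They proved that it converges as the relaxation order $\omega$ and the multiplier $\lambda$ grow. Their concluding section turns to POPs of the form

$$\zeta^*=\min\{f^0(x)\mid x\in\mathbb R^n_+,\ f^i(x)=0\ (i=1,\dots,m_0)\}\tag{1}$$

and offers two approaches. One writes every variable as a square and retains the convergence theorem. The other replaces the positive semidefinite cones by doubly nonnegative (DNN) cones. It needs no new variables, but it comes without a guarantee.

The resulting bound $\eta_\omega(\lambda)$ need not converge to $\zeta^*$. For $\min\{x\mid x\ge0,\ x^2=1\}$, the uniform measure on $\{-1,1\}$ shows that $\eta_\omega(\lambda)\le0$. We ask what can be guaranteed in the favorable case where the hierarchy is *universally convergent*, meaning that for the given constraints it converges for every objective.

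Our first aim is to determine the worst case for the dense hierarchy when the equations in (1) have a compact real solution set.

- There is a universally convergent quadratic optimization problem (QOP) in $2r+4$ variables whose error is at least $1/(24t)$ unless both $\omega$ and $\lambda$ exceed $\exp^{\circ r}(t)$, for every $t\ge4$ (Theorem 3.1). With eight variables, accuracy $1/100$ already requires $\omega,\lambda>10^{23}$.
- Every universally convergent problem in $n$ variables has error $O(1/t)$ once $\omega$ and $\lambda$ exceed $\exp^{\circ(4n+6)}(t)$ (Theorem 4.1).

Our second aim is to show that sparsity removes even this guarantee. Under the running intersection property and compactness in each block, a universally convergent QOP can converge more slowly than any prescribed computable rate, and convergence is undecidable (Theorem 5.1).

Compactness is weaker than Condition (B) of [1], which asks for a sphere equation in each block. As indicated in [1], that condition can be weakened for the Lagrangian-SDP hierarchy by using [13]. For the DNN hierarchy the difference matters. Our examples do not satisfy Condition (B), and Remark 4.1 shows that it rules out tall towers for universally convergent dense problems.

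DNN relaxations of POPs underlie the solvers of [10, 12]. Convergent hierarchies on the orthant that use Pólya-type multipliers appear in [4, 11, 15]; the hierarchy of [1] has no such multiplier. Lower bounds for the moment-SOS hierarchy go back to Stengle [20], and [9] gives a parametric family whose order of exactness is unbounded. For a fixed Archimedean problem, however, the moment-SOS error decays polynomially, and the sharp worst-case rate $\Theta((\log\omega)^4/\omega^2)$ was recently announced in [2]. We know of no earlier lower bound of tower type for a convergent DNN hierarchy.

Section 2 defines the hierarchy and relates it to measures. Section 3 constructs the dense examples, Section 4 proves the upper bound, and Section 5 treats sparse problems.

## 2 Preliminaries

### 2.1 Notation and the Lagrangian-DNN hierarchy

We write $\exp^{\circ r}$ and $\log^{\circ r}$ for $r$-fold iterates, $\mathbf e$ for the vector of ones, and $[z]$ for the unit point mass at $z$. Logarithms, absolute values and inequalities of points are taken coordinatewise. For an exponent $\alpha\in\mathbb Z_+^n$, $|\alpha|$ is the sum of its entries. We use $0^0=1$.

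Let $C^1,\dots,C^m$ cover $\{1,\dots,n\}$. The constraints are partitioned into sets $I^1,\dots,I^m$, where $f^i$ $(i\in I^k)$ involves only the variables of block $C^k$. An objective is any sum of polynomials that each involve one block. The case $m=1$ is called *dense*. Put

$$V=\{x\in\mathbb R^n\mid f^i(x)=0\ (i=1,\dots,m_0)\},\qquad S=V\cap\mathbb R^n_+ .$$

Throughout, we assume $S\ne\emptyset$ and the following conditions.

**Condition (A).** No block contains another. For each $k<m$, the set $C^k\cap(C^{k+1}\cup\dots\cup C^m)$ is a proper subset of some $C^s$ with $s>k$.

**Condition (B′).** For each $k$, the equations $f^i=0$ $(i\in I^k)$ have a compact solution set in $\mathbb R^{C^k}$.

Let $\mathcal A^k_\tau$ be the set of exponents of degree at most $\tau$ supported on $C^k$. Let $\mathbb D_\omega$ be the convex cone generated, for $k=1,\dots,m$, by the squares of polynomials with exponents in $\mathcal A^k_\omega$ and by the monomials with exponents in $\mathcal A^k_{2\omega}$. For $\lambda\ge0$ and integers $\omega\ge\max\{\deg f^0/2,\deg f^1,\dots,\deg f^{m_0}\}$, define

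$$h_\omega=\sum_{k=1}^m\sum_{i\in I^k}\ \sum_{\alpha\in\mathcal A^k_{\omega-\deg f^i}}(x^\alpha f^i)^2,\qquad
\eta_\omega(\lambda)=\sup\{y_0\mid f^0-y_0+\lambda h_\omega\in\mathbb D_\omega\}.\tag{2}$$

The DNN hierarchy is described in [1] only in words. Problem (2) is obtained by making each semidefinite block in [1, Section 4.7] doubly nonnegative and writing the dual as in [1, Remark 4.1].

### 2.2 Representations of positive polynomials

We use two known results.

**(P1)** Under Conditions (A) and (B′), a sum of block polynomials that is positive on $V$ equals $\sum_k(\sigma^k+\sum_{i\in I^k}\psi^if^i)$. Here $\sigma^k$ is a sum of squares, and $\sigma^k$ and $\psi^i$ $(i\in I^k)$ involve only block $C^k$. This is the sparse Putinar theorem [8, 13]. Its Archimedean hypothesis follows from (B′) by [18].

**(P2)** For each $n$ there is a constant $c$ with the following property [19]. Let $G$ have degree $d$, coefficients of absolute value at most $B$, and minimum $G^*>0$ on the ball $\|x\|\le1/2$. Then $G=\sigma_0+\sigma_1(1/4-\|x\|^2)$ for sums of squares $\sigma_0,\sigma_1$ of degree at most $cd^2(1+(d^2n^dB/G^*)^c)$.

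For the Łojasiewicz inequality and other facts on semialgebraic sets, see [3].

### 2.3 Measures with nonnegative moments

A compactly supported probability measure $\mu$ is *$\omega$-admissible* if $\int x^\alpha d\mu\ge0$ for all $\alpha\in\bigcup_k\mathcal A^k_{2\omega}$. It is *admissible* if this holds for every $\omega$.

**Lemma 2.1.**

(i) *If $\mu$ is $\omega$-admissible, then $\eta_\omega(\lambda)\le\int(f^0+\lambda h_\omega)\,d\mu$. In particular, $\eta_\omega(\lambda)\le\zeta^*$.*

(ii) *Suppose that $f^0-y_0-\sum_i\psi^if^i\in\mathbb D_\omega$, where $\psi^i=\sum_\alpha\psi^i_\alpha x^\alpha$ has exponents in $\mathcal A^k_{\omega-\deg f^i}$ for $i\in I^k$. Then $\eta_\omega(\lambda)\ge y_0-\sum_{i,\alpha}(\psi^i_\alpha)^2/(4\lambda)$ for $\lambda>0$.*

*Proof.* Every member of $\mathbb D_\omega$ has a nonnegative $\mu$-integral, which gives (i). For (ii), add the squares $\big(\sqrt\lambda\,x^\alpha f^i+\psi^i_\alpha/(2\sqrt\lambda)\big)^2$, as in [1, Lemma 4.2]. □

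**Lemma 2.2.** *The hierarchy is universally convergent if and only if every admissible measure on $V$ is supported on $S$.*

*Proof.* Suppose that an admissible $\mu$ on $V$ charges $\{x_j<0\}$. A univariate polynomial $f^0$ sufficiently close to $\min\{x_j,0\}$ on $V$ satisfies $\int f^0d\mu<\zeta^*$. By Lemma 2.1(i), convergence fails.

Conversely, suppose that all admissible measures on $V$ are supported on $S$. Let $\mu$ range over the probability measures on $V$, and let $P$ range over the nonnegative combinations of block monomials. Then $\min_\mu\sup_P\int(f^0-P)\,d\mu=\zeta^*$. For each $\epsilon>0$, the minimax theorem gives a $P$ with $f^0-P>\zeta^*-\epsilon$ on $V$. Apply (P1) and Lemma 2.1(ii). □

## 3 A class of QOPs that require towers of exponentials

Fix $r\ge1$ and let $m=1$. We use the $2r+4$ quantities $u_1,\dots,u_{r+1},b_1,\dots,b_r,c,y,v$, with the abbreviations $b_0=1-c$ and $b_{r+1}=0$. Consider the problem of minimizing $f^0=yb_0$ over the nonnegative orthant subject to

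$$\begin{aligned}
&b_i^2-b_i=0,\quad b_ib_j=0&&(0\le i,j\le r,\ i\ne j),\\
&y^2-(2c-1)y+(v-1)^2=0,\\
&u_i-1-b_i+yb_{i-1}=0&&(1\le i\le r+1).
\end{aligned}\tag{3}$$

The variable of (1) is $x=(u,b,c,y,v)/4$. This scaling does not affect admissibility, and it keeps the weights in $h_\omega$ bounded. We describe points by their unscaled coordinates.

There are three kinds of real solutions of (3), and $v\in[1/2,3/2]$ in each:

- $c=1$, $b=0$, $y\in[0,1]$ and $u=\mathbf e$;
- $c=1$, $b$ is the $i$th unit vector, $y\in[0,1]$, $u_i=2$, $u_{i+1}=1-y$, and the other $u_j$ equal $1$;
- $c=0$, $b=0$, $y=-a$ with $a\in[0,1]$, $u_1=1+a$, and the other $u_j$ equal $1$.

Thus $V$ is compact, and $V\setminus S$ consists of the points of the third kind with $a>0$. The objective vanishes on $S$, so $\zeta^*=0$.

**Theorem 3.1.** *The hierarchy for (3) is universally convergent. For every real $t\ge4$,*

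$$\zeta^*-\eta_\omega(\lambda)\ge\frac1{24t}\qquad\text{whenever }\min\{\omega,\lambda\}\le\exp^{\circ r}(t).$$

*Proof.* (i) *Convergence.* Choose a positive integer $\alpha_1$ and put $\alpha_{i+1}=2^{\alpha_i}$. The monomial $y\prod_{i=1}^{r+1}u_i^{\alpha_i}$ is at most $1$ on $S$, since

$$y\,2^{\alpha_i}(1-y)^{\alpha_{i+1}}\le2^{\alpha_i}/\alpha_{i+1}=1\qquad(0\le y\le1).$$

On $V\setminus S$ it equals $-a(1+a)^{\alpha_1}$. Hence every admissible $\mu$ on $V$ satisfies $\int_{V\setminus S}a(1+a)^{\alpha_1}d\mu\le1$. Letting $\alpha_1\to\infty$ gives $\mu(V\setminus S)=0$, and Lemma 2.2 applies.

(ii) *A measure on $S$.* Put

$$t_i=\exp^{\circ(i-1)}(t),\quad p_i=2^{-i}/t_i\quad(1\le i\le r+1),\qquad p_0=1-\sum_{i=1}^rp_i,\qquad a=\frac1{4t}.$$

Let $q^0$ be the point of the first kind with $y=v=1$. For $1\le i\le r$, let $q^i$ be the point of the second kind with $b_i=1$, $y=1/t_{i+1}$ and $v\ge1$. Set $\nu=\sum_{i=0}^rp_i[q^i]$.

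We estimate the geometric means of the coordinates with respect to $\nu$. That of $v$ is at least $1$. That of $y$ is $\exp(-\sum_{i=1}^r2^{-i})>a$. That of $u_1$ is $2^{p_1}\ge1+p_1/2=1+a$. Since $1-s\ge4^{-s}$ on $[0,1/2]$ and $t_i\ge4$,

$$(1-1/t_{i+1})^{p_i}\ge2^{-2p_i/t_{i+1}}\ge2^{-p_{i+1}}\qquad(1\le i\le r).$$

So the geometric means of $u_2,\dots,u_r$ are at least $1$, and that of $u_{r+1}$ is at least $\gamma=2^{-p_{r+1}}$.

Let $z$ be the point of the third kind with $y=-a$ and $v\le1$. Obtain $\tilde z$ from $z$ by changing $u_{r+1}$ from $1$ to $\gamma$. Monomials involving $b$ or $c$ vanish at both points. For all other monomials we apply the arithmetic-geometric mean inequality. This gives

$$\int x^\alpha d\nu\ge|\tilde z^\alpha|\ge\gamma^{|\alpha|}|z^\alpha|\qquad\text{for every }\alpha,\tag{4}$$

where all three monomials are evaluated in the same scaling.

(iii) *The order.* If $\omega\le t_{r+1}$, then $\gamma^{2\omega}\ge1/2$. By (4), the measure $\frac13[z]+\frac23\nu$ is $\omega$-admissible. It is supported on $V$, so $\eta_\omega(\lambda)\le-a/3=-1/(12t)$ for every $\lambda$.

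(iv) *The multiplier.* By (4), the measure $\frac13[\tilde z]+\frac23\nu$ is admissible. The point $\tilde z$ violates only the equation for $u_{r+1}$, and does so by $1-\gamma\le p_{r+1}$. It has $r+3$ nonzero coordinates, each of absolute value at most $1/2$ after scaling. Therefore, for every $\omega$,

$$h_\omega(\tilde z)\le(4/3)^{r+3}p_{r+1}^2\le t_{r+1}^{-2}.$$

If $\lambda\le t_{r+1}$, then $\eta_\omega(\lambda)\le-1/(12t)+1/(3t_{r+1})$. This is at most $-1/(24t)$, because $t_{r+1}\ge e^t\ge8t$. □

**Remark 3.1.** The other approach of [1] solves (3) easily. It adds, among others, the equation $y/4-s^2=0$, and

$$f^0=(2sb_0)^2+4b_0(y/4-s^2)-4s^2(b_0^2-b_0).$$

By the proof of Lemma 2.1(ii), its relaxation of order $4$ has error $O(1/\lambda)$, uniformly in $r$.

## 4 An upper bound of linear height for dense POPs

**Theorem 4.1.** *Let $m=1$, let $V$ be compact, and suppose that the hierarchy is universally convergent. For every objective there is a constant $C$ such that*

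$$\zeta^*-\eta_\omega(\lambda)\le\frac{C}{\log^{\circ(4n+6)}\min\{\omega,\lambda\}}$$

*whenever $\min\{\omega,\lambda\}$ is sufficiently large.*

We use universal convergence only through the condition in Lemma 2.2, which is invariant under positive scaling. We may therefore work in coordinates in which $V$ lies in the open ball $\|x\|<1/2$. The scaling is undone at the end of the proof. Constants may depend on the problem and may change from line to line.

### 4.1 Separating infeasible solutions from geometric means

Let $K_t=\{z\in V\mid\operatorname{dist}(z,S)\ge1/t\}$. Let $Q(t,\delta)$ be the compact semialgebraic set of tuples $q=(w,u^0,\dots,u^n)$ satisfying

$$u^j\in S+\delta\mathbf e\quad(0\le j\le n),\qquad w\in[\delta,2]^n,\qquad w\ge|z|\ \text{ for some }z\in K_t .$$

For $p=(p_0,\dots,p_n)$, put $\Phi_p(q)=\sum_jp_j\log u^j-\log w\in\mathbb R^n$. Define

$$X=\Big\{(t,\delta,p,q)\ \Big|\ t>0,\ 0<\delta\le1,\ p>0,\ \sum_jp_j=1,\ q\in Q(t,\delta),\ \Phi_p(q)=0\Big\}.$$

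If $V\ne S$, the value $\delta=1$ occurs in $X$ for every large $t$, and we let $\delta(t)$ be the infimum of the values that occur. If $V=S$, we put $\delta(t)=1$. In the next two proofs we may assume $V\neq S$.

**Lemma 4.1.** *For large $t$ we have $\delta(t)>0$. If $V\ne S$, the infimum is attained.*

*Proof.* A point of $X$ gives some $z\in K_t$ and the probability measure $\nu=\sum_jp_j[u^j-\delta\mathbf e]$ on $S$. By the arithmetic-geometric mean inequality, $|z^\alpha|\le\int(x+\delta\mathbf e)^\alpha d\nu$ for all $\alpha$. If $\delta(t)=0$, a subsequential limit gives $z\in K_t$ and $\nu$ on $S$ with $|z^\alpha|\le\int x^\alpha d\nu$ for all $\alpha$. Then $([z]+\nu)/2$ is admissible, contrary to Lemma 2.2.

By compactness, the infimum is attained if zero weights are allowed. A point of weight zero can be replaced by a copy of a point of positive weight, whose weight is then split. □

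The next lemma is related to the exponential Łojasiewicz inequalities of [7, 21]. In inequalities of that kind, the number of exponentials is governed by the length of a Pfaffian chain, and $X$ involves about $n^2$ logarithms. Steps 1 and 2 below reduce the count to $O(n)$. Step 3 adapts a desingularization argument of Wilkie [22], and Step 4 follows Rosenlicht [17].

We recall the facts that we need. The real field with restricted analytic functions and $\exp$ is o-minimal [6]. The germs at $+\infty$ of its definable functions form an elementary extension $\mathcal H$ of this structure. It is a Hardy field, that is, a field of germs closed under differentiation. Each germ has an eventual sign and a limit in $[-\infty,\infty]$.

Let $\operatorname{val}$ be the valuation of $\mathcal H$ whose units are the germs with finite nonzero limit. For a subfield $F\supset\mathbb R$, let $\operatorname{rk}F$ be the dimension over $\mathbb Q$ of the span of $\operatorname{val}(F^\times)$. The *valuation inequality* ([6, Section 3], [5, Section 5]) states the following. If $F$ is the smallest real closed subfield that contains $\mathbb R$ and $s$ given germs and is closed under restricted analytic functions, then $\operatorname{rk}F\le s$.

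**Lemma 4.2.** *There is a constant $C$ such that $1/\delta(t)\le\exp^{\circ(4n+4)}(Ct)$ for large $t$.*

*Proof.* Regard $t$ and $\delta=\delta(t)$ as elements of $\mathcal H$. By definable choice, they extend to a point $(t,\delta,p,q)$ of $X$ over $\mathcal H$.

*Step 1: $q$ can be chosen so that $W=(t,\delta,p,q)$ has transcendence degree at most $2n+2$ over $\mathbb R$.*

Let $F_0$ be the real closure of $\mathbb R(t,\delta,p)$ in $\mathcal H$. Its transcendence degree is at most $n+2$. Work over $\mathcal H$, and consider the closed semialgebraic subsets of $Q(t,\delta)$ that are defined over $F_0$ and contain a zero of $\Phi_p$. Choose one, $Y$, of least dimension $d$.

Write $q_1,q_2,\dots$ for the scalar coordinates of $q$. Let $Y^\circ$ be the set of points near which $Y$ is a $d$-dimensional $C^1$ manifold on which each map $(\Phi_p,q_1,\dots,q_j)$, $j\ge0$, has constant rank. The differentials of these maps are rational over $F_0$. Hence $Y\setminus Y^\circ$ is closed, semialgebraic over $F_0$, and of dimension less than $d$. By minimality, all zeros of $\Phi_p$ in $Y$ lie in $Y^\circ$.

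These zeros form a closed bounded definable set. Let $q$ be its lexicographically largest point. The coordinate $q_j$ is maximal at $q$ on the fiber of $(\Phi_p,q_1,\dots,q_{j-1})$ through $q$. By the constant rank theorem, which transfers to $\mathcal H$, adjoining $q_j$ does not raise the rank at $q$. The rank is at most $n$ at the start and equals $d$ once all coordinates are adjoined. Thus $d\le n$, and $q$ has transcendence degree at most $n$ over $F_0$.

*Step 2: the field $F=\mathbb R(W,\log W)$ satisfies $\operatorname{rk}F\le4n+4$.*

Choose positive $a_1,\dots,a_s\in\mathbb R(W)$ whose valuations form a basis of the rational span of $\operatorname{val}(\mathbb R(W)^\times)$. They are algebraically independent, so $s\le2n+2$. Every positive $g\in\mathbb R(W)$ has a positive integer power of the form $c(1+\epsilon)\prod_ia_i^{l_i}$, where $c>0$ is real, the $l_i$ are integers, and $\epsilon\in\mathbb R(W)$ tends to $0$.

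The germ $\log(1+\epsilon)$ is a value of a restricted analytic function. Hence $F$ lies in the field generated, in the sense of the valuation inequality, by a transcendence basis of $\mathbb R(W)$ and by $\log a_1,\dots,\log a_s$. These are at most $4n+4$ germs.

*Step 3: all derivatives of $\delta$ belong to $F$.*

Let $Z_1,\dots,Z_N$ be the coordinates of the space containing $X$, with $Z_1$ corresponding to $t$ and $Z_2$ to $\delta$. The ring $R=\mathbb R[Z,Z^{-1},\log Z]$ of analytic functions on $(0,\infty)^N$ is Noetherian and closed under partial differentiation.

Choose $G_1,\dots,G_\rho\in R$ vanishing at $W$, with $\rho\ge0$ as large as possible, such that some $\rho\times\rho$ minor $\Delta$ of their Jacobian with respect to $Z_2,\dots,Z_N$ is nonzero at $W$. Let $J$ index the variables not used in this minor, so that $1\in J$. Where $\Delta\ne0$, the functions $G_1,\dots,G_\rho$ and $Z_l$ $(l\in J)$ are local coordinates. Let $D_l$ be differentiation with respect to $Z_l$ in these coordinates. By Cramer's rule, the $D_l$ are commuting derivations of $R'=R[1/\Delta]$.

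Let $\mathcal I$ be the kernel of evaluation at $W$, a homomorphism from $R'$ to $F$. For $G\in R\cap\mathcal I$ and $l\in J\setminus\{1\}$, the function $\pm\Delta D_lG$ is a Jacobian minor of order $\rho+1$. It lies in $\mathcal I$ by maximality. Hence $D_l\mathcal I\subset\mathcal I$ for these $l$. The chain rule gives

$$\frac{d}{dt}G(W(t))=\sum_{l\in J}(D_lG)(W(t))\,W_l'(t)\qquad(G\in R').\tag{5}$$

Since $W_1'=1$, it follows that $D_1\mathcal I\subset\mathcal I$ as well.

The ideal $\mathcal I$ is finitely generated. So, for every large $t$, all its members vanish to infinite order at $W(t)$ on the analytic manifold $\mathcal M=\{G_1=\dots=G_\rho=0,\ \Delta\ne0\}$. They therefore vanish on $\mathcal M$ near $W(t)$.

The set $X$ is described by sign conditions on finitely many members of $R$. Each of them either lies in $\mathcal I$ or is nonzero at $W(t)$ for large $t$. Thus a neighborhood of $W(t)$ in $\mathcal M$ is contained in $X$. The minimality of $\delta(t)$ now gives $D_lZ_2\in\mathcal I$ for $l\in J\setminus\{1\}$. Consequently $D_lD_1^jZ_2=D_1^jD_lZ_2\in\mathcal I$ for all $j$. By (5) and induction, $\delta^{(j)}=(D_1^jZ_2)(W)\in F$.

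*Step 4: growth.*

Put $g_0=1/\delta$, and define $g_{j+1}=g_j'/g_j$ as long as $g_j\to+\infty$. These germs lie in $F$ by Step 3. If $g_j\to+\infty$ and $\epsilon>0$, then $g_j^{-\epsilon}\to0$. Its derivative has a limit, which must be $0$. This says that $g_{j+1}=o(g_j^\epsilon)$.

It follows that the valuations of those $g_j$ that tend to $+\infty$ are linearly independent over $\mathbb Q$. By Step 2, some $g_j$ with $j\le4n+4$ is bounded above. Integrating $(\log g_{i-1})'=g_i$ for $i=j,\dots,1$ costs one exponential at each step, and the bound follows. □

### 4.2 Concentration of measures with almost nonnegative moments

We first prove a quantitative statement of Perron–Frobenius type.

**Lemma 4.3.** *Let $M$ be a positive integer. Let $\mu$ be a probability measure on $[-1,1]^n$ with $\int x^\alpha d\mu\ge-3^{-nM}/M$ for $|\alpha|\le nM$. Then*

$$\mu\{x\mid\operatorname{dist}(x,\mathbb R^n_+)^2\le28n/M\}\ge\tfrac12\,3^{-nM}.$$

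*Proof.* For $s\in\mathbb Z_+^n$, let $\mu_s$ be the probability measure proportional to $\prod_i(2+x_i)^{s_i}\mu$. Denote its mean and variance by $E_s$ and $\operatorname{Var}_s$. With $\mathbf e_i$ the $i$th unit vector,

$$E_{s+\mathbf e_i}x_i-E_sx_i=\frac{\operatorname{Var}_sx_i}{2+E_sx_i}\ge\tfrac13\operatorname{Var}_sx_i .$$

Summed over $s_i=0,\dots,M-1$, the left side is at most $2$. By averaging, some $s\in\{0,\dots,M-1\}^n$ satisfies $\sum_i\operatorname{Var}_sx_i\le6n/M$.

For this $s$, the polynomial $\prod_i(2+x_i)^{s_i}$ is at least $1$ on the cube and has nonnegative coefficients with sum at most $3^{nM}$. Hence $E_sx_i\ge-1/M$ for each $i$, and

$$E_s\operatorname{dist}(x,\mathbb R^n_+)^2\le12n/M+2n/M^2\le14n/M.$$

By Markov's inequality, the set in question has $\mu_s$-measure at least $1/2$. Finally, $\mu_s\le3^{nM}\mu$. □

From now on $t$ is large and $\delta=\min\{\delta(t)/2,1/t\}$. We write "poly" for a positive quantity bounded by a fixed power of $1/\delta$.

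**Lemma 4.4.** *There are $N\le\mathrm{poly}$ and $\epsilon\ge\exp(-\mathrm{poly})$ such that every probability measure $\mu$ on $V$ with $\int x^\alpha d\mu\ge-\epsilon$ for $|\alpha|\le N$ satisfies $\mu(K_t)\le1/t$.*

*Proof.* Let $z\in K_t$. Since $\delta<\delta(t)$, Carathéodory's theorem shows that the compact convex hull of $\log(S+\delta\mathbf e)$ misses the closed convex set $\{\xi\in\mathbb R^n\mid e^{\xi_i}\ge|z_i|\text{ for all }i\}$. Strict separation gives $\beta\ge0$, with $\sum_i\beta_i=1$ and $\beta_i=0$ whenever $z_i=0$, such that

$$|z|^\beta>(x+\delta\mathbf e)^\beta\ge\max\{\delta,\ (1+\delta/2)(x+\delta\mathbf e/2)^\beta\}\qquad(x\in S).$$

Put $D=\lceil\delta^{-2}\rceil$ and $\alpha_i=\lfloor D\beta_i\rfloor$. Then $|z^\alpha|\ge|z|^{D\beta}\ge\delta^D$. Since $\delta$ is small, we also have

$$(x+\delta\mathbf e/2)^\alpha\le(2/\delta)^n(1+\delta/2)^{-D}|z|^{D\beta}\le\tfrac12|z^\alpha|\qquad(x\in S).$$

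With $\tau_\alpha=\max\{\delta^D,\ 2\max_{x\in S}(x+\delta\mathbf e/2)^\alpha\}$, we have shown that

$$K_t\subset\bigcup_{|\alpha|\le D}\{z\mid|z^\alpha|\ge\tau_\alpha\}.\tag{6}$$

By the Łojasiewicz inequality, there is an integer $M\le\mathrm{poly}$ such that every $x\in V$ with $\operatorname{dist}(x,\mathbb R^n_+)^2\le28n/M$ lies within $\delta/2$ of $S$. Such points satisfy $|x^\alpha|\le\tau_\alpha/2$. Put $\kappa=\delta(D+1)^{-n}$, choose an integer $l\le\mathrm{poly}$ with $2\cdot3^{nM}4^{-l}\le\kappa$, and set

$$N=2lD+nM,\qquad\epsilon=\kappa\,\delta^{2lD}3^{-nM}/M.$$

Fix $|\alpha|\le D$ and let $A=\int x^{2l\alpha}d\mu$. Suppose that $A>\kappa\tau_\alpha^{2l}$. Then $\epsilon/A\le3^{-nM}/M$, so Lemma 4.3 applies to the measure $x^{2l\alpha}\mu/A$. It gives $\frac123^{-nM}\le(\tau_\alpha/2)^{2l}/A$, which contradicts the choice of $l$.

Hence $A\le\kappa\tau_\alpha^{2l}$. By Markov's inequality, each set in the union (6) has measure at most $\kappa$. Therefore $\mu(K_t)\le\delta\le1/t$. □

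### 4.3 Bounding the order and the multiplier

*Proof of Theorem 4.1.* Let $\mathcal P$ be the set of polynomials of degree at most $N$ whose coefficients are nonnegative and sum to at most $2\max_V|f^0|/\epsilon$.

If $\mu$ satisfies the hypothesis of Lemma 4.4, then $\int f^0d\mu\ge\zeta^*-C/t$, because $f^0$ is Lipschitz and bounded on $V$. For any other probability measure on $V$, a multiple $P\in\mathcal P$ of a single monomial gives $\int(f^0-P)\,d\mu\ge\zeta^*$. By the minimax theorem, there is a $P\in\mathcal P$ with

$$g:=f^0-P-\zeta^*+(C+2)/t\ge2/t\quad\text{on }V.$$

The degree of $g$ is at most poly. Its coefficients are at most $\exp(\mathrm{poly})$ in absolute value, and so are its values and its Lipschitz constant on the ball $\|x\|\le1/2$. Thus $g\ge1/t$ at the points of this ball within distance $\exp(-\mathrm{poly})$ of $V$. On the rest of the ball, the Łojasiewicz inequality gives $\sum_{i\ge1}(f^i)^2\ge\exp(-\mathrm{poly})$. Consequently, for some $\Lambda\le\exp(\mathrm{poly})$,

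$$G:=g+\Lambda\sum_{i\ge1}(f^i)^2\ge1/t\quad\text{on the ball}.$$

By (P2), $G=\sigma_0+\sigma_1(1/4-\|x\|^2)$ with degrees at most $\exp(\mathrm{poly})$. For $\|x\|\le1/4$ we have $0\le\sigma_1\le16G/3$. Lagrange interpolation on a grid in this smaller ball bounds the coefficients of $\sigma_1$ by $\exp^{\circ2}(\mathrm{poly})$.

By (P1), there is a fixed identity $1/4-\|x\|^2=\sigma+\sum_i\chi^if^i$ in which $\sigma$ is a sum of squares. Therefore

$$f^0-\zeta^*+(C+2)/t=\sigma_0+\sigma_1\sigma+P+\sum_{i\ge1}\psi^if^i,\qquad\psi^i=\sigma_1\chi^i-\Lambda f^i .$$

All degrees here are at most $\exp(\mathrm{poly})$, and the coefficients of the $\psi^i$ are at most $\exp^{\circ2}(\mathrm{poly})$. Both bounds persist when we undo the initial scaling. Lemma 2.1(ii) now gives

$$\zeta^*-\eta_\omega(\lambda)\le(C+3)/t\qquad\text{for }\min\{\omega,\lambda\}\ge\exp^{\circ2}(\delta^{-c}),\tag{7}$$

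where $c$ is a constant. By Lemma 4.2, this threshold is at most $\exp^{\circ(4n+6)}(C't)$. □

**Corollary 4.1.** *Let $r(n)$ be the least number of iterated logarithms for which the bound of Theorem 4.1 holds for all problems in $n\ge6$ variables that satisfy its hypotheses. Then $\lfloor n/2\rfloor-2\le r(n)\le4n+6$.*

*Proof.* Combine Theorems 3.1 and 4.1. For odd $n$, add to (3) a variable constrained to be zero. □

**Remark 4.1.** Suppose in addition that $V$ lies on a sphere centered at the origin, as under Condition (B) of [1]. For a point of $X$, put $x^j=u^j-\delta\mathbf e$. Then $\sum_jp_jx^j\ge|z|-\delta\mathbf e$, and expanding the squares gives

$$\operatorname{dist}(|z|,S)^2\le\sum_jp_j\big\|x^j-|z|\big\|^2\le n\delta .$$

For $z\in V$, the relation $|z|\in S$ forces $z\in S$, since $([z]+[\,|z|\,])/2$ is admissible. The Łojasiewicz inequality therefore bounds $1/\delta(t)$ by a power of $t$. By (7), the threshold $\exp^{\circ2}(t^{c'})$ then suffices for some constant $c'$.

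## 5 Arbitrarily slow convergence for sparse QOPs

In a sparse relaxation, different blocks can impose opposing inequalities on one measure. We use this to force its support to be invariant under given maps. Describing invariant sets by linear conditions on measures is familiar from the occupation measure method [14].

Let $\mathbb N=\{1,2,\dots\}$. We need the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [16]: every computably enumerable subset of $\mathbb N^l$ is the projection of the zero set in $\mathbb N^d$ of an integer polynomial, which can be computed from an enumerating program.

**Theorem 5.1.** *Consider feasible QOPs with rational data that satisfy Conditions (A) and (B′).*

(i) *For every computable $g:\mathbb N\to\mathbb N$, there is such a QOP whose hierarchy is universally convergent and satisfies $\zeta^*-\eta_\omega(\lambda)\ge1/t$ for all $t\in\mathbb N$, $2\le\omega\le g(t)$ and $\lambda\ge0$.*

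(ii) *No algorithm decides, for such QOPs, whether $\eta_\omega(\lambda)\to\zeta^*$ as $\omega,\lambda\to\infty$. The same holds for universal convergence.*

### 5.1 Construction

Let $\Pi$ be a nonzero integer polynomial of degree $\ell$ in $d$ variables. Put

$$E=\{s_1\mid s\in\mathbb N^d,\ \Pi(s)=0\},\qquad\tilde\Pi(w)=(w_1\cdots w_d)^\ell\,\Pi(1/w_1,\dots,1/w_d),$$

$$\Omega=\{(a,w)\in[0,1]^{1+d}\mid a\le w_1\ \text{ or }\ \tilde\Pi(w)^2\ge(w_1\cdots w_d)^{2\ell}\}.$$

For $s\in\mathbb N^d$, write $1/s=(1/s_1,\dots,1/s_d)$. For $a\in[0,1]$,

$$(a,1/s)\notin\Omega\iff as_1>1\ \text{ and }\ \Pi(s)=0.\tag{8}$$

We define continuous maps of the cube $[0,1]^{1+d}$ to itself. Let $T_0(a,w)=(a,\mathbf e)$. For $1\le j\le d$, let $T_j$ replace $w_j$ by $w_j/(1+w_j)$, which corresponds to increasing $s_j$ by one. Let $T_{d+1}$ be the identity.

The *central block* contains $\sigma=(a,w)\in\Omega$ and $b\in\{0,1\}$. For $0\le j\le d+1$, it also contains

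$$b_j=\begin{cases}b&(j\le d),\\1-b&(j=d+1),\end{cases}\qquad\xi^j=b_j\sigma+(1-b_j)T_j\sigma,\qquad\bar\xi^j=\mathbf e-\xi^j .$$

These requirements can be expressed by quadratic equations whose real solution set is compact and nonnegative. First describe $\Omega$, with auxiliary variables, by

$$a(1-a)=\tau_0^2,\qquad w_i(1-w_i)=\tau_i^2,\qquad(w_1-a-\tau^2)\big(\tilde\Pi(w)^2-(w_1\cdots w_d)^{2\ell}-\tau^2\big)=0 .$$

Next clear the denominators $1+w_j$, and reduce all degrees to two by introducing variables for monomials. Finally, translate the auxiliary variables by an integer large enough to make them positive. Such an integer can be computed from $\Pi$.

For $0\le j\le d+1$, *leaf block* $j$ consists of $b_j,\xi^j,\bar\xi^j$ and two new variables $y_j,v_j$. With $\gamma=2^{-d-3}$ and $R=d+2$, its equations are

$$y_j=\xi^j_0\big(b_j-\gamma(1-b_j)\big),\qquad b_j^2+\|\xi^j\|^2+\|\bar\xi^j\|^2+(v_j-R)^2=R^2 .$$

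Here $\xi^j_0$ is the first coordinate of $\xi^j$, which equals $a$ on $V$. For each solution of the central block, the second equation has one root $v_j\in[0,R]$ and one in $[R,2R]$.

Condition (B′) holds, and so does Condition (A) if the central block is listed last. At each point of $V$ some $b_j$ vanishes, and then $y_j=-\gamma a$. Hence $S=V\cap\{a=0\}$, which is nonempty. We take $f^0=-a$, so that $\zeta^*=0$.

### 5.2 Analysis

**Lemma 5.1.** *If $E$ is infinite, the hierarchy is universally convergent.*

*Proof.* Let $\mu$ be admissible on $V$. Then $\int y_j(\xi^j)^\alpha(\mathbf e-\xi^j)^\beta d\mu\ge0$ for all $\alpha,\beta$. Approximation by Bernstein polynomials gives $\int y_j\phi(\xi^j)\,d\mu\ge0$ for every continuous $\phi\ge0$ on the cube.

For $i=0,1$, restrict the measure $a\mu$ to $\{b=i\}$, and let $\rho_i$ be its image under $\sigma$. We obtain

$$\rho_1\ge\gamma\,(T_j)_*\rho_0\quad(0\le j\le d),\qquad\rho_0\ge\gamma\rho_1 .$$

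Therefore each $T_j$ maps the support of $\rho_0$, which lies in $\Omega$, into itself.

Suppose that $\mu\{a>0\}>0$. Then this support contains a point with $a>0$. Applying $T_0,\dots,T_d$ shows that it contains $(a,1/s)$ for every $s\in\mathbb N^d$. By (8), $E\subset[1,1/a]$, a contradiction. Thus $\mu$ is supported on $S$, and Lemma 2.2 applies. □

**Lemma 5.2.** *Let $a\in(0,1]$ and let $L\ge2$ be an integer. Suppose that $\sigma_s:=(a,1/s)\in\Omega$ for all $s\in\{1,\dots,L\}^d$. Then $\eta_\omega(\lambda)\le-a$ for $2\le\omega\le L$ and all $\lambda\ge0$.*

*Proof.* Choose $s\in\{1,\dots,L\}^d$ with probability $\pi_s$ proportional to $2^{-(s_1+\dots+s_d)}$, and set $\sigma=\sigma_s$. Independently choose a uniform bit $b$. Take the root $v_j\ge R$ if $b_j=1$, and the root $v_j\le R$ if $b_j=0$. Any compatible values of the auxiliary variables complete this to a probability measure on $V$. By Lemma 2.1(i), it suffices to show that this measure is $\omega$-admissible.

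A block monomial can be negative on $V$ only if it belongs to a leaf $j$, has an odd exponent of $y_j$, and does not involve $b_j$. By our choice of $v_j$, and since $\gamma\le1$, it is enough to prove that

$$\gamma\sum_s\pi_s\phi(T_j\sigma_s)\le A:=\sum_s\pi_s\phi(\sigma_s)$$

for $\phi(\xi)=\xi^\alpha(\mathbf e-\xi)^\beta$ with $|\beta|\le2L$.

This is clear for $j=d+1$. For $j=0$, it follows from $\pi_{(1,\dots,1)}\ge2^{-d}$. Let $1\le j\le d$. The terms of $\sum_s\pi_s\phi(T_j\sigma_s)$ with $s_j<L$ contribute at most $2A$, because $\pi_s=2\pi_{s+\mathbf e_j}$. If $s_j=L$, then

$$\phi(T_j\sigma_s)\le\Big(1+\frac1{L^2-1}\Big)^{2L}\phi(\sigma_s)\le4\phi(\sigma_s).$$

The whole sum is thus at most $6A$, and $6\gamma\le1$. □

*Proof of Theorem 5.1.* (i) We may assume that $g$ is nondecreasing and at least $2$. By the DPRM theorem, choose $\Pi$ so that $\Pi(s)=0$ is solvable in $s_3,\dots,s_d\in\mathbb N$ exactly when $s_2>g(s_1)$. Then $E=\mathbb N$, and Lemma 5.1 gives universal convergence. By (8), Lemma 5.2 applies with $a=1/t$ and $L=g(t)$.

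(ii) If $E$ is infinite, the hierarchy is universally convergent. If $E$ is finite, Lemma 5.2 applies for every $L$ with $a=1/\max(E\cup\{1\})$, so convergence fails for $f^0$. By the DPRM theorem, $E$ can be any given computably enumerable set. Whether such a set is infinite is undecidable. □

## 6 Concluding remarks

Under compactness alone, the two approaches of [1] to nonnegative variables behave very differently. On QOP (3) both converge. One has error $O(1/\lambda)$ at order $4$, while the other needs an order and a multiplier given by a tower of height $n/2-2$. Our bounds on $\omega$ come from measures supported on $V$. They remain valid if the relaxation is strengthened by any polynomial inequalities that hold on all of $V$.

Two questions remain open. The first is to close the gap between $n/2$ and $4n$ in Corollary 4.1. The second is whether a bound like Theorem 4.1 holds when the dense hierarchy converges for the given objective but is not universally convergent.
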